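# THREE GENERIC SAMPLES IDENTIFY ANY NUMBER OF OVERLAPPING UNIMODAL SOURCES THAT ARE RESOLVED AT HALF HEIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the identifiability of Nonnegative Unimodal Matrix Factorization (NuMF), $M=WH$, when the $r$ unimodal sources overlap and may outnumber the $n$ samples. Call the sources selective if each has a window around its apex on which the others vanish. When these windows reach below half height, we prove that NuMF is unique if no row of $H$ is a nonnegative combination of the rows of the sources touching it. For sources without plateaus, this condition is also necessary. Hence three generic samples identify any number of such sources.

Half height is a sharp threshold: above it, no fixed number of generic samples suffices for all $r$. However, $O(\log r)$ uniformly random samples suffice with high probability for selective sources that have comparable heights and drop by a fixed fraction on both sides of their windows. Selectivity is necessary when $H$ is positive and there are no plateaus. Finally, under quantitative half-height and non-collinearity conditions, we bound the error linearly in the noise, for small noise, with a constant independent of $r$ and of the size of $M$.

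**Index Terms**— Nonnegative Matrix Factorization, Unimodality, Identifiability, Underdetermined source separation, Curve resolution

## 1. INTRODUCTION

NuMF, introduced by Ang, Gillis, Vandaele and De Sterck [1], writes $M\in\mathbb R_+^{m\times n}$ as $WH=\sum_{j=1}^r w_jh_j$, with unimodal columns $w_j$ and nonnegative rows $h_j$. We call $w_jh_j$ a *source*, $h_j$ its *spectrum*, and the columns of $M$ the *samples*. In chromatography, $w_j$ is the elution peak of a compound. Rows are indexed by time, and $M(t)$ is row $t$ of $M$. All columns are padded with zeros at $t=0$ and $t=m+1$.

**Definition 1 (Unimodality)** *A nonnegative vector is nonnegative unimodal (Nu) if it is nondecreasing up to some index and nonincreasing afterwards. A Nu vector $w$ with support $[a,b]$ is strict if $w(a-1)<\dots<w(p)>\dots>w(b+1)$ for some $p$. A matrix is strict if its columns are. Two distinct sources touch if the union of their supports is an interval.*

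**Definition 2 (Unique NuMF)** *A NuMF of size $r$ is a product $M=WH$ with $r$ nonzero Nu columns $w_j$ and $r$ nonzero rows $h_j\ge0$. It is unique if every NuMF $M=VG$ of size at most $r$ has the same sources, up to order.*

It is shown in [1, Theorem 2] that NuMF is unique when no two sources touch. That paper leaves open the identifiability of overlapping sources, both for $r\ge3$ and for $r>n$.

**Remark 1** *The case $r=2$ also needs care. Theorem 3 of [1] asserts uniqueness when the supports are not nested and $H$ has full rank. But for $w_1=(1,2,1,0)^\top$, $w_2=(0,1,2,1)^\top$, $h_1=(2,1)$ and $h_2=(1,2)$, both columns of $M$ are Nu, so $M=MI_2$ is a second NuMF. Theorem 3(b) and Proposition 1 below each supply a sufficient extra hypothesis.*

The uniqueness theorems for nonnegative matrix factorization in [2, 3, 4] and Manne's resolution theorems [5] concern the case $\operatorname{rank}(M)=r$. In chemometrics, windows containing a single compound are imposed as constraints [6, 7], and the effect of unimodality has been assessed numerically [8]. Sparse component analysis [9] allows $r>n$, but gives uniqueness only among sparse factorizations. Definition 2 places no restriction on the supports of $V$. The following assumptions concern only the true factor.

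**Definition 3 (Selective, resolved at half height)** *$W$ is selective if its columns can be numbered, and times*
$$0\le \ell_1<p_1<u_1\le\ell_2<p_2<u_2\le\dots<u_r\le m+1$$
*chosen, so that $p_j$ maximizes $w_j$, all other columns vanish on the window $[\ell_j,u_j]$, and*
$$\alpha_j:=\frac{w_j(\ell_j)}{w_j(p_j)}<1,\qquad \beta_j:=\frac{w_j(u_j)}{w_j(p_j)}<1 .$$
*It is resolved at half height if moreover $\alpha_j+\beta_j<1$ for all $j$.*

We always use this numbering. Only consecutive sources can then touch, and they may overlap freely between their windows. The setting of [1, Theorem 2] is $\alpha_j=\beta_j=0$.

**Contributions.** For $W$ resolved at half height, we give a local criterion on $H$ that implies uniqueness for all $r$ and $n$, and is equivalent to it when $W$ is strict (Theorem 1). The criterion holds for almost every $H$ once $n\ge3$. We show that the half-height threshold cannot be raised for any fixed $n$ (Theorem 2). For strict $W$ and positive $H$, selectivity is necessary (Theorem 3). For peaks of comparable heights with $\alpha_j,\beta_j$ bounded away from one, it is sufficient with $O(\log r)$ random samples (Theorem 4). Lastly, under quantitative versions of the half-height and genericity assumptions, we prove a noise bound that does not deteriorate with the number of sources (Theorem 5).

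## 2. IDENTIFIABILITY BELOW HALF HEIGHT

Throughout, $v_s$ and $g_s$ denote the columns of $V$ and the rows of $G$.

### 2.1. Preliminaries

Our main tool is the functional
$$D_jf=f(\ell_j)+f(u_j)-(\alpha_j+\beta_j)f(p_j).$$
It annihilates every column of $W$, and hence of $M$. On the other hand, if $f$ is nonnegative and monotone on window $j$, with maximum $y$ there, then
$$(1-\alpha_j-\beta_j)\,y\le D_jf\le 2y. \tag{1}$$
Applying $D_j$ gives the following.

**Lemma 1** *Let $\alpha_j+\beta_j<1$. If a multiple of $w_j$ equals, on window $j$, a sum of nonnegative monotone functions, then all these functions vanish on the window.*

The next lemma is the "forced-max" argument of Baryshnikov and Ghrist [10], who used it to count the unimodal summands of a single function; see also [11].

**Lemma 2** *Let $f$ be a sum of at most $r$ Nu vectors $v_s$, with $f(p_j)>f(\ell_j)+f(u_j)$ for all $j\in[r]$. Then there are exactly $r$ summands. They can be numbered so that $v_s(p_s)>0$, $v_s$ is nondecreasing on $[0,\ell_s]$, and $v_s$ is nonincreasing on $[u_s,m+1]$. In particular, $v_s$ is monotone on every window $j\ne s$.*

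**Proof** For each $j$, some summand $v$ has $v(p_j)>v(\ell_j)+v(u_j)$. Its change of monotonicity then lies strictly inside window $j$. The interiors of the windows are disjoint, so different windows give different summands. □

**Lemma 3** *Let $W$ be selective, and let touching sources have non-proportional spectra. If $WH=VG$ is a NuMF of size $r$ with $v_s(p_j)=0$ for all $s\ne j$, then $v_jg_j=w_jh_j$ for all $j$.*

**Proof** Row $p_j$ shows that $v_j(p_j)>0$ and, after scaling, $g_j=h_j$. Supports are intervals. So in both factorizations only sources $j$ and $j+1$ are present on $[p_j,p_{j+1}]$, only source $1$ before $p_1$, and only source $r$ after $p_r$. If $h_j$ and $h_{j+1}$ are independent, $M(t)$ determines their coefficients. Otherwise $M$ has a zero row between $p_j$ and $p_{j+1}$, and a single source is present on each side of it. □

### 2.2. The criterion

We can now state the main result.

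**Theorem 1** *Let $W$ be resolved at half height. The NuMF $M=WH$ is unique if*
$$h_j\notin\operatorname{cone}\{h_k:\ \text{source } k \text{ touches source } j\}\quad\text{for all } j\in[r]. \tag{2}$$
*If $W$ is strict, then (2) is also necessary.*

**Proof** *Sufficiency.* Let $M=VG$ be a NuMF of size at most $r$. Scale the rows of $H$ and $G$ to sum to one. Then $\sum_s v_s=\sum_s w_s$, and we number the $v_s$ as in Lemma 2. For every affine function $\phi$ on $\mathbb R^n$,
$$\phi(h_j)\,w_j=\sum_s\phi(g_s)\,v_s\qquad\text{on window } j. \tag{3}$$

No support crosses a zero row of $M$, and $v_s(p_s)>0$. So each maximal interval of nonzero rows carries the same indices in both factorizations, and can be treated separately. We may therefore assume that all consecutive sources touch, that is, $M(t)\neq0$ for $p_1\le t\le p_r$.

Call window $j$ *sealed* if $g_s=g_j$ for every $s$ such that $v_s$ is not identically zero on it. In that case $g_j=h_j$. We show that all windows are sealed.

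Suppose not, and let $I=\{i+1,\dots,k-1\}$ be a maximal run of unsealed windows. Put $T=[u_i,\ell_k]$, where $u_0=0$ and $\ell_{r+1}=m+1$. If $s<i$ and $v_s$ is nonzero somewhere on $T$, then $v_s(u_i)>0$, so $g_s=g_i$ because window $i$ is sealed. The same holds on the right. Hence every source of $VG$ present on $T$ has its spectrum in
$$S=\{g_s:\ i\le s\le k,\ s\in[r]\}.$$
In Steps 1 and 2 we work on $T$ and omit from sums the sources that vanish there.

*Step 1: the spectra lie on a segment.* Suppose that $g_j$ is a vertex of $\operatorname{conv}S$ for some $j\in I$. Choose $\phi$ zero at $g_j$ and positive on $S\setminus\{g_j\}$. The right side of (3) is then a sum of nonnegative monotone functions. By Lemma 1, window $j$ is sealed, a contradiction.

So only $g_i$ and $g_k$ can be vertices. Therefore $i,k\in[r]$, $g_i\ne g_k$, and all $g_j$ with $j\in I$ lie in the open segment between $g_i$ and $g_k$. The corresponding $h_j$ also lie in $\operatorname{conv}S$, by row $p_j$ of $M=VG$. We identify the segment with $[0,1]$, so that $g_i=h_i=0$ and $g_k=h_k=1$.

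*Step 2: a segment is impossible.* Let $q$ be the first minimizer of $g_j$ over $j\in I$, and set
$$U=\sum_{s\le i}(g_s-g_q)v_s+\sum_{s>q}(g_s-g_q)v_s .$$
On $[u_i,\ell_{q+1}]$, the first sum has negative coefficients and nonincreasing $v_s$, while the second has nonnegative coefficients and nondecreasing $v_s$. So $U$ is nondecreasing there. By (3),
$$(h_q-g_q)\,w_q=U+\sum_{i<s<q}(g_s-g_q)v_s\qquad\text{on window } q. \tag{4}$$

Suppose first that $q=i+1$. The last sum is empty and $w_q$ is not monotone on its window, so $h_q=g_q$ and $U=0$ there. Using (3) on window $q+1$,
$$0\le U(\ell_{q+1})=(h_{q+1}-h_q)\,w_{q+1}(\ell_{q+1}).$$
Since $M(\ell_{q+1})\ne0$, the last factor is positive. Thus $h_{q-1}=0<h_q\le h_{q+1}$, which contradicts (2).

Suppose next that $q>i+1$. If $U(\ell_q)>0$, then $U$ is positive on window $q$, and (4) contradicts Lemma 1. Hence $U\le0$ on $[u_i,\ell_q]$. Let $j$ maximize $g_j$ over $i<j<q$, so that $g_j>g_q$. On window $j$, (3) can be written as
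$$(g_j-h_j)\,w_j=(-U)+(g_j-g_q)\sum_{s\le i\text{ or }s\ge q}v_s+\sum_{i<s<q}(g_j-g_s)v_s .$$
Every term on the right is nonnegative and monotone, since $v_j$ has coefficient zero. By Lemma 1, window $j$ is sealed, again a contradiction.

*Step 3: conclusion.* All windows are sealed, so $g_j=h_j$ for all $j$. If $v_s(p_j)>0$ for some $j>s$, then $v_s(p_{s+1})>0$. This gives $h_s=h_{s+1}$, contrary to (2). The case $j<s$ is symmetric, and Lemma 3 gives uniqueness.

*Necessity.* Let $W$ be strict and $h_j=\lambda h_{j-1}+\mu h_{j+1}$ with $\lambda,\mu\ge0$, where only neighbors touching $j$ have nonzero coefficients. Let $\chi$ be the indicator vector of the support $[a,b]$ of $w_j$. The replacement
$$(w_{j-1},\,w_j,\,w_{j+1})\ \longmapsto\ (w_{j-1}+\varepsilon\lambda\chi,\ w_j-\varepsilon\chi,\ w_{j+1}+\varepsilon\mu\chi)$$
leaves $M$ unchanged. The only increase of $\chi$ is from $a-1$ to $a$. If source $j-1$ touches source $j$, then $w_{j-1}$ strictly decreases at this step, so $w_{j-1}+\varepsilon\lambda\chi$ is Nu for small $\varepsilon>0$. The third vector is handled symmetrically, and $w_j-\varepsilon\chi$ is also Nu. We obtain infinitely many NuMFs. □

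**Corollary 1** *Let $W$ be resolved at half height, with $r$ arbitrary.*

1. *If $n\ge3$, the NuMF is unique for almost every $H\ge0$.*
2. *If $n=2$, $W$ is strict and consecutive sources touch, it is unique if and only if the ratios $H_{j1}/(H_{j1}+H_{j2})$ go alternately strictly up and strictly down.*
3. *If $n=1$ and $W$ is strict, it is unique if and only if no two sources touch.*

**Proof** Each cone in (2) has at most two generators, and three generic vectors of $\mathbb R^n$ are independent when $n\ge3$. Items 2 and 3 restate (2). □

For $r\ge3$, the alternation in item 2 fails on an open set, so "three" in item 1 is optimal.

As an example, let $w_j$ equal $(1,2,5,2,1)$ on rows $4j-3,\dots,4j+1$, and let the spectra alternate between $(2,1)$ and $(1,2)$. Then $M$ is an entrywise positive matrix with two columns, and its NuMF of size $r$ is unique for every $r$.

**Remark 2 (Algorithm)** *Let $W$ be selective, and let touching sources have non-proportional spectra. Then $r$, $W$ and $H$ can be computed from exact data in $O(mn)$ arithmetic operations, by a search for rank-one windows as in [6]. Indeed, the sources present at two consecutive times have independent spectra, so $M(t\pm1)=cM(t)$ implies $W(t\pm1)=cW(t)$. Merge equal consecutive rows. The apexes are then exactly the nonzero rows whose two neighbors are multiples of them with factors less than one. These rows give $H$, and each row of $W$ solves a linear system with at most two unknowns.*

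## 3. IDENTIFIABILITY ABOVE HALF HEIGHT

### 3.1. Half height is the threshold

We now show that Corollary 1 fails just above half height, whatever the number of samples.

**Theorem 2** *Fix $n\ge1$ and $\tau\in(\frac12,1)$. Let $W\in\mathbb R^{3r\times r}$ have $w_j=(\tau,1,\tau)$ on rows $3j-2,3j-1,3j$ and zero elsewhere. This matrix is strict and selective, with $\alpha_j=\beta_j=\tau$.*

*For $r=4n+3$, the NuMF $WH$ is not unique for any $H$ in a neighborhood of the all-ones matrix. If $H$ has independent entries uniform on $[0,1]$, the probability of uniqueness tends to zero as $r\to\infty$.*

**Proof** Let $r=4n+3$ and $p_j=3j-1$. Write $\mathbf 1_A$ for the indicator vector of $A\cap[m]$, and $e_t$ for a standard basis vector. Then
$$\sum_jw_j=(2\tau-1)\mathbf 1+(1-\tau)\sum_{j\text{ odd}}\big(\mathbf 1_{[p_{j-1},p_{j+1}]}+e_{p_j}\big).$$
The last sum has $2n+2$ terms, all Nu. So for $H=\mathbf 1\mathbf 1^\top+E$, the matrix $WH$ is the sum of $2n+2$ sources and of $N=(2\tau-1)\mathbf 1\mathbf 1^\top+WE$.

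For small $E$, the total decrease along each column of $N$ over $[m]$ is less than its first entry. Separating increases from decreases, the column is a sum of two nonnegative monotone vectors. Hence $N$ is a sum of at most $2n$ sources, and $WH$ has a NuMF of size at most $4n+2<r$.

For large $r$, split the sources into consecutive blocks of size $4n+3$. The corresponding blocks of $H$ fall in this neighborhood independently, each with the same positive probability. One such block destroys uniqueness. □

### 3.2. Selectivity is necessary for positive spectra

**Theorem 3** *(a) If $W$ is strict, $H$ is entrywise positive and the NuMF $WH$ is unique, then $W$ is selective.*

*(b) If $W$ is selective and $\operatorname{rank}(H)=r$, the NuMF $WH$ is unique.*

**Proof** (a) Let $w_j$ have maximizer $p_j$ and support $[a_j,b_j]$. If $W$ is not selective, then some $w_k$ with $k\ne j$ is nonzero at $p_j-1$, $p_j$ or $p_j+1$. That is, $a_k-1\le p_j\le b_k+1$. So $w_j$ is nondecreasing on $[0,a_k-1]$ and nonincreasing on $[b_k+1,m+1]$, while all increments of $w_k$ in between are nonzero. Hence $w_k+\varepsilon w_j$ is Nu for small $\varepsilon>0$. Replacing $w_k$ by this vector, and $h_j$ by $h_j-\varepsilon h_k\ge0$, gives infinitely many NuMFs.

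(b) The rows $W(p_j)$ form a positive diagonal matrix, so $\operatorname{rank}(M)=r$. Any NuMF $VG$ of size at most $r$ thus has $V=WQ$ with $Q$ invertible, and these same rows give $Q\ge0$. If $Q_{is},Q_{js}>0$ with $i<j$, then $v_s(p_i)>v_s(u_i)$ and $v_s(\ell_j)<v_s(p_j)$, so $v_s$ is not Nu. Hence $Q$ is a scaled permutation matrix, and $G=Q^{-1}H$. □

### 3.3. Logarithmically many random samples

Theorem 3(b) needs $n\ge r$. For random spectra, far fewer samples are enough.

**Theorem 4** *There is an absolute constant $C$ with the following property. Let $r\ge2$, $\Lambda\ge1$, $0<\eta\le1$ and*
$$n\ge C(\Lambda/\eta)^4\log r .$$
*Let $H\in\mathbb R^{r\times n}$ have independent entries uniform on $[0,1]$. With probability at least $1-1/r$, the NuMF $WH$ is unique for every selective $W$, numbered as in Definition 3, with $\alpha_j,\beta_j\le1-\eta$ and $1\le w_j(p_j)\le\Lambda$ for all $j$.*

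**Proof** Put $\delta=\eta^2/2016$, $d=\lceil\Lambda/\delta\rceil$ and $\nu=\delta/(d\Lambda)$. A bar denotes the mean of the $n$ entries of a row, and rows are multiplied entrywise. Consider the following events, ignoring conditions on rows that do not exist.

- **(E1)** For each $j$ and $\sigma=\pm1$, some column $c$ has $H_{jc}\ge\frac34$, $H_{j-\sigma,c}\le\frac1{4\Lambda}$ and $H_{j+\sigma,c}\le\frac\nu\Lambda$.
- **(E2)** The entrywise minimum of any $d$ consecutive rows of $H$ has mean at most $2/d$.
- **(E3)** For all $i,s$, we have $|\overline{h_s}-\frac12|\le\delta$ and $|\overline{(h_i-\frac12)h_s}-\frac1{12}\mathbf 1_{i=s}|\le\delta$.

In (E1), each column succeeds with probability at least $\nu/(16\Lambda^2)\ge\delta^2/(32\Lambda^4)$. In (E2), the expected mean is $1/(d+1)$. Each mean in (E2) and (E3) averages independent variables lying in an interval of length one. By Hoeffding's inequality [12], it deviates from its expectation by more than $x$ with probability at most $2e^{-2nx^2}$. For $C$ large, a union bound over these $O(r^2)$ conditions shows that all hold with probability at least $1-1/r$. Almost surely, no two spectra are proportional.

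Fix such an $H$, and let $WH=VG$ be a NuMF of size at most $r$.

*Step 1: matching the sources.* Put $p_0=0$, $p_{r+1}=m+1$ and
$$\Delta_jf=f(p_j)-f(p_{j-1})-f(p_{j+1}).$$
A column $c$ as in (E1) gives $\sum_sG_{sc}\Delta_jv_s\ge\frac14$. A Nu vector $v$ has $\Delta_jv>0$ for at most one $j$. So the size is $r$, and we can number the sources so that $\Delta_jv_s>0$ exactly when $s=j$.

By unimodality, for $s<j$ the vector $v_s$ is nonincreasing on $[p_j,m+1]$ and satisfies $v_s(\ell_j)\ge v_s(p_j)$. The mirror statement holds for $s>j$.

Scale so that $v_j(p_j)=w_j(p_j)$. The same column $c$ gives $v_j(p_j)G_{jc}\ge\frac14$ and $v_j(p_{j+\sigma})G_{jc}\le\nu$. By monotonicity,
$$v_s(p_j)\le4\nu\Lambda=4\delta/d\qquad\text{for all } s\ne j .$$

*Step 2: $G$ is close to $H$.* Row $p_j$ reads
$$w_j(p_j)(h_j-g_j)=\sum_{s\ne j}v_s(p_j)g_s .$$
In particular $g_j\le h_j\le1$ entrywise. The terms with $|s-j|\le d$ contribute at most $8\delta$ to each entry. The sum of the terms with $s<j-d$ is entrywise at most $M(p_i)\le\Lambda h_i$ for every $j-d<i\le j$. By (E2), its mean is at most $2\Lambda/d\le2\delta$. The terms with $s>j+d$ are symmetric. Thus $\overline{|h_j-g_j|}\le12\delta$.

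With (E3), this gives $|\overline{g_s}-\frac12|\le13\delta$ and $|\overline{(h_i-\frac12)g_s}-\frac1{12}\mathbf 1_{i=s}|\le7\delta$. Consequently, with $\zeta=84\delta=\eta^2/24$,
$$xG=0\quad\Longrightarrow\quad \Big|\sum_sx_s\Big|\le\zeta\|x\|_1\ \text{ and }\ \max_s|x_s|\le\zeta\|x\|_1 . \tag{5}$$

*Step 3: the tails vanish.* Let $L_j=\sum_{s<j}v_s(\ell_j)$ and $R_j=\sum_{s>j}v_s(u_j)$, and let $X$ be the largest of all these numbers. The rows
$$x=V(\ell_j)-\alpha_jV(p_j),\qquad y=V(u_j)-\beta_jV(p_j)$$
satisfy $xG=yG=0$. By Step 1, $\sum_{s\ne j}|x_s|\le2X$, so (5) gives $\|x\|_1\le4X$. Likewise $\|y\|_1\le4X$. Applying (5) again, and using $y_s\ge0$ for $s>j$,
$$\eta\,v_{j-1}(\ell_j)\le x_{j-1}\le4\zeta X,\qquad \sum_{s<j}y_s\le8\zeta X .$$
We use the second bound at $j$ and the first at $j+1$:
$$L_{j+1}\le\sum_{s<j}v_s(u_j)+v_j(\ell_{j+1})\le(1-\eta)L_j+8\zeta X+\frac{4\zeta X}{\eta}\le(1-\eta)L_j+\frac{\eta X}2 .$$
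Since $L_1=0$, all $L_j\le X/2$. By symmetry, all $R_j\le X/2$. Hence $X=0$, and Lemma 3 applies. □

### 3.4. Spectra with zeros

By Theorem 3(a), three strict peaks that overlap at a common time can be identified only if $H$ has zeros. For completeness, we record a simple criterion that allows overlaps of any depth. It is an analogue, valid also for $r>n$, of the full-rank results in [4, 5].

**Proposition 1** *Suppose that for each $j$, some column $c$ has $H_{jc}>0$ and $H_{kc}=0$ for all $k$ touching $j$. The NuMF $WH$ is unique if no column of $W$ has its support contained in that of another. If $W$ is strict, this is also necessary.*

**Proof** Let $[a_j,b_j]$ be the support of $w_j$. Column $c$ of $M$ equals $H_{jc}w_j$ on $[a_j-1,b_j+1]$. So, in any NuMF $VG$ of size at most $r$, $w_j$ is a positive combination of columns $v_s$ supported in $[a_j,b_j]$. One of them starts at $a_j$, and one ends at $b_j$.

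If no supports are nested, the $a_j$ are distinct. So the size is $r$, and we can number the $v_j$ to have supports $[a_j,b'_j]$ with $b'_j\le b_j$. The $b_j$ are distinct and all occur among the $b'_s$, hence $b'_j=b_j$. Now only $v_j$ is supported in $[a_j,b_j]$, so $V=W$ after scaling. As the $a_j$ are distinct, $W$ has rank $r$, and $G=H$.

Conversely, let $W$ be strict and $\operatorname{supp}(w_k)\subseteq\operatorname{supp}(w_j)$ with $k\neq j$. For small $\varepsilon>0$, replacing $w_j$ by $w_j-\varepsilon w_k$ and $h_k$ by $h_k+\varepsilon h_j$ gives another NuMF. □

## 4. ROBUSTNESS TO NOISE

Real peaks do not vanish exactly on the windows of their neighbors, and errors could accumulate along a long chain of overlapping sources. We now show that they do not. Below, $|\cdot|$ is the Euclidean norm.

**Theorem 5** *For $\kappa,\gamma\in(0,1]$ there is a constant $K=K(\kappa,\gamma)$, independent of $m$, $n$ and $r$, with the following property. Let $r\ge3$ and assume:*

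1. *$W$ is selective, with $\alpha_j+\beta_j\le1-\kappa$ and $w_j(p_j)\ge1$ for all $j$.*
2. *The rows of $H\ge0$ sum to one. For every line, at least one of any three consecutive rows is at Euclidean distance at least $\gamma$ from it.*

*Let $V$ have at most $r$ columns, all Nu, and let the rows of $G\ge0$ sum to one. If*
$$\max_t\|(VG-WH)(t)\|_1\le\varepsilon\le1/K,$$
*then $V$ has exactly $r$ columns and, after reordering,*
$$\|v_j-w_j\|_\infty\le K\varepsilon,\qquad \|g_j-h_j\|_1\le K\varepsilon/w_j(p_j)\qquad\text{for all } j.$$

**Proof** We may take $\varepsilon>0$, small in terms of $\kappa$ and $\gamma$. Constants in $O(\cdot)$ depend only on $\kappa$ and $\gamma$.

*Step 1: two estimates.* The vector $f=\sum_sv_s$ satisfies $f(p_j)-f(\ell_j)-f(u_j)\ge\kappa-3\varepsilon>0$, so we number the $v_s$ as in Lemma 2. For $s\ne j$, let $y_{js}$ be the maximum of $v_s$ on window $j$. Then $y_{js}\le y_{is}$ whenever $i$ lies strictly between $s$ and $j$. By (1),
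$$\kappa y_{js}\le D_jv_s\le2y_{js}. \tag{6}$$
As $D_j$ annihilates the columns of $WH$, we have $\|\sum_s(D_jv_s)g_s\|_1\le3\varepsilon$, and hence $|\sum_sD_jv_s|\le3\varepsilon$. Therefore
$$\Big|\sum_{s\ne j}(D_jv_s)(g_s-g_j)\Big|\le6\varepsilon. \tag{7}$$

We measure how far window $j$ is from being sealed by
$$z_j=\sum_{s\ne j}y_{js}\,|g_s-g_j|^2 .$$
Add two dummy indices, which carry no source, with $z_0=z_{r+1}=0$, $g_0=h_0=h_3$ and $g_{r+1}=h_{r+1}=h_{r-2}$. Assumption 2 still holds.

For $j\in[r]$, the point $h_j$ is within $4\varepsilon$ of the convex combination $\sum_sv_s(p_j)g_s/f(p_j)$, where $f(p_j)\ge\frac12$. Given $i\le j\le k$, replace $g_s$ by $g_i$ for $s<i$ and by $g_k$ for $s>k$. By the Cauchy–Schwarz inequality,
$$\operatorname{dist}\big(h_j,\operatorname{conv}\{g_i,\dots,g_k\}\big)\le4\varepsilon+\sqrt{2z_i}+\sqrt{2z_k}. \tag{8}$$
This bound is trivial for the dummy indices $j$.

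*Step 2: choosing a scale.* Set
$$\lambda=\frac{\gamma^2}{24},\quad d=\frac{\gamma^2}{32},\quad\delta=\frac{\kappa\lambda d^2}{128},\quad\rho=\frac{\kappa\lambda\delta}{32},\quad N=\Big\lceil\frac3\delta\Big\rceil,\quad\sigma_q=\frac{48\varepsilon}{\kappa\lambda}\rho^{\,q-N}.$$
We claim that $z_j\le\sigma_0$ for all $j$. Suppose instead that $z_{j_0}>\sigma_0$. For $q=0,\dots,N$, let $J_q$ be the smallest interval of indices containing $j_0$ whose two endpoints have $z\le\sigma_q$. These intervals increase with $q$, and their interior indices have $z>\sigma_q$.

For points of the unit simplex, define
$$\Psi(a,b,c)=2\operatorname{area}(a,b,c)+\lambda(|a|^2+|b|^2+|c|^2)\in[0,3].$$
Let $\Psi_q$ be the maximum of $\Psi$ over triples from $\{g_s:s\in J_q\}$, with repetition allowed. By the pigeonhole principle, $\Psi_{q+1}\le\Psi_q+\delta$ for some $q<N$. Write $J_q=[i,k]$ and $J_{q+1}=[i',k']$.

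By (8), the points $h_{j_0-1},h_{j_0},h_{j_0+1}$ are within $\gamma/2$ of $\operatorname{conv}\{g_s:s\in J_q\}$. So every line is at distance at least $\gamma/2$ from some $g_s$ with $s\in J_q$. Hence some triple has $2\operatorname{area}\ge\gamma^2/4$, and a triple attaining $\Psi_q$ has $2\operatorname{area}\ge\gamma^2/4-3\lambda=\gamma^2/8$.

The simplex has diameter $\sqrt2$, so all sides of this triangle exceed $2d$. One of its vertices, say $g_j$, is therefore at distance at least $d$ from both $g_i$ and $g_k$. In particular $i<j<k$, so $z_j>\sigma_q$.

*Step 3: window $j$ is nearly sealed.* Let $b,c$ be the other two vertices, and put $F(x)=\Psi(x,b,c)-\Psi_q$. The doubled area equals $|b-c|$ times the distance from $x$ to the line $bc$, so it is convex and $\sqrt2$-Lipschitz in $x$. Thus $F$ is $2$-Lipschitz on the simplex, and
$$F(x)\ge\langle\xi,x-g_j\rangle+\lambda|x-g_j|^2$$
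for some $\xi$ with $|\xi|\le2$. By (7),
$$\lambda\sum_{s\ne j}(D_jv_s)|g_s-g_j|^2\le12\varepsilon+\sum_{s\ne j}(D_jv_s)F(g_s). \tag{9}$$

We have $F(g_s)\le0$ for $s\in J_q$ and $F(g_s)\le\delta$ for $s\in J_{q+1}$. For $s<i'$,
$$F(g_s)\le\delta+2|g_s-g_{i'}|\le2\delta+|g_s-g_{i'}|^2/\delta .$$
Also $d^2\le2|g_s-g_j|^2+2|g_s-g_i|^2$. So for every $s<i$,
$$F(g_s)\le\frac{4\delta}{d^2}\big(|g_s-g_j|^2+|g_s-g_i|^2\big)+\frac{\mathbf 1_{s<i'}}{\delta}|g_s-g_{i'}|^2 ,$$
and symmetrically for $s>k$. Insert these bounds into (9), and absorb the terms $|g_s-g_j|^2$ using $4\delta/d^2\le\lambda/2$. By (6) and the monotonicity of the $y_{js}$,
$$\frac{\kappa\lambda}2z_j\le12\varepsilon+\frac{8\delta}{d^2}(z_i+z_k)+\frac2\delta(z_{i'}+z_{k'})\le12\varepsilon+\frac{\kappa\lambda}4\sigma_q\le\frac{\kappa\lambda}2\sigma_q .$$
This contradicts $z_j>\sigma_q$. Hence $z_j\le\sigma_0=O(\varepsilon)$ for all $j$.

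*Step 4: conclusion.* By (8) with $i=j=k$, we have $|g_j-h_j|\le\gamma/4$. Assumption 2 implies $|h_j-h_{j-1}|\ge\gamma$, so $|g_j-g_{j-1}|\ge\gamma/2$. Hence $|g_s-g_j|^2+|g_s-g_{j-1}|^2\ge\gamma^2/8$ for all $s$, and
$$\sum_{s<j}y_{js}\le 8(z_j+z_{j-1})/\gamma^2 .$$
With the symmetric bound, $\sum_{s\ne j}y_{js}=O(\varepsilon)$. Row $p_j$ now gives $\|v_j(p_j)g_j-w_j(p_j)h_j\|_1=O(\varepsilon)$. Since both spectra sum to one, $w_j(p_j)\|g_j-h_j\|_1=O(\varepsilon)$.

For $t\in[p_j,p_{j+1}]$ and $s\ne j,j+1$, the $w_s(t)$ vanish and the $v_s(t)$ sum to $O(\varepsilon)$. Therefore
$$\big\|(v_j-w_j)(t)\,g_j+(v_{j+1}-w_{j+1})(t)\,g_{j+1}\big\|_1=O(\varepsilon).$$
Summing the entries shows that the two coefficients add up to $O(\varepsilon)$. As $|g_j-g_{j+1}|\ge\gamma/2$, each is $O(\varepsilon)$. For $t\le p_1$ or $t\ge p_r$, the same argument applies with a single coefficient. □

In particular, suppose the data are within $\varepsilon/2$ of $WH$ in each row, in the $\ell_1$ norm, whether because of noise or of small tails. Then Theorem 5 applies to every NuMF of size at most $r$ that fits the data to the same accuracy. The value of $K$ given by the proof is exponential in a power of $1/(\kappa\gamma)$, so it is not a practical error estimate.

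## 5. CONCLUSION

We characterized the uniqueness of NuMF for strict sources resolved at half height, for all $r$ and $n$. Three generic samples identify any number of such sources. Above half height no fixed number of generic samples suffices, but $O(\log r)$ random samples do under the assumptions of Theorem 4. For strict sources with positive spectra, selectivity cannot be dropped.

Several questions remain open: the boundary case $\alpha_j+\beta_j=1$, the exact growth of $n$ with $r$ above half height, a polynomial bound on $K$, and general zero patterns of $H$.

## 6. REFERENCES

[1] Andersen Man Shun Ang, Nicolas Gillis, Arnaud Vandaele, and Hans De Sterck, "Nonnegative unimodal matrix factorization," in *Proc. IEEE ICASSP*, 2021.

[2] David Donoho and Victoria Stodden, "When does non-negative matrix factorization give a correct decomposition into parts?," in *Advances in Neural Information Processing Systems*, vol. 16, 2004.

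[3] Kejun Huang, Nicholas Sidiropoulos, and Ananthram Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Transactions on Signal Processing*, vol. 62, no. 1, pp. 211–224, 2014.

[4] Nicolas Gillis and Róbert Rajkó, "Partial identifiability for nonnegative matrix factorization," *SIAM Journal on Matrix Analysis and Applications*, vol. 44, no. 1, pp. 27–52, 2023.

[5] Rolf Manne, "On the resolution problem in hyphenated chromatography," *Chemometrics and Intelligent Laboratory Systems*, vol. 27, pp. 89–94, 1995.

[6] Olav Kvalheim and Yi-Zeng Liang, "Heuristic evolving latent projections: Resolving two-way multicomponent data. 1," *Analytical Chemistry*, vol. 64, pp. 936–946, 1992.

[7] Romà Tauler, Age Smilde, and Bruce Kowalski, "Selectivity, local rank, three-way data analysis and ambiguity in multivariate curve resolution," *Journal of Chemometrics*, vol. 9, pp. 31–58, 1995.

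[8] Romà Tauler, "Calculation of maximum and minimum band boundaries of feasible solutions for species profiles obtained by multivariate curve resolution," *Journal of Chemometrics*, vol. 15, pp. 627–646, 2001.

[9] Pando Georgiev, Fabian Theis, and Andrzej Cichocki, "Sparse component analysis and blind source separation of underdetermined mixtures," *IEEE Transactions on Neural Networks*, vol. 16, no. 4, pp. 992–996, 2005.

[10] Yuliy Baryshnikov and Robert Ghrist, "Unimodal category and topological statistics," in *Proc. NOLTA*, 2011.

[11] Dejan Govc, "Unimodal category and the monotonicity conjecture," arXiv:1709.06547, 2017.

[12] Wassily Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
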